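\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cx}{{\check x}}
\newcommand{\hx}{{\hat x}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\abs}{abs}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\begin{document}
\title{Faithful Piecewise Linearizations of Piecewise Smooth Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Newton's method extends to functions built from smooth elementals and the absolute value if Jacobians are replaced by piecewise linear models. Radons, Lehmann, Streubel and Griewank asked whether metric regularity of the function makes all models near a root open on a common neighborhood. For a prescribed evaluation procedure the answer is no. We prove that it is yes for a suitable procedure, in every dimension. More generally, on a compact set every such function, with its elementals extended to the whole real line, has a procedure whose models resemble the function at every point and on every scale within a fixed distance of their reference points. These models inherit metric regularity and Lipschitz injectivity with almost unchanged constants, also for nonsquare systems. The proof rests on a retraction theorem for nonconvex polyhedral sets and gives no bound on the length of the procedure. As an application, every Lipschitz invertible system in at most four variables has, near a root, a procedure whose Newton steps are P-matrix complementarity problems. This stronger property fails from five variables on, provided that the $4$-sphere has an exotic diffeomorphism.
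\end{abstract}

\section{Introduction}

This article concerns the local models that are used to solve
\[F(x)=0,\]
where $F:\R^n\to\R^m$ is \emph{piecewise composite smooth} (PCS). This means that $F$ is given by an \emph{evaluation procedure}, a finite program of sums, products, smooth univariate elementals and absolute values. Griewank \cite{Gri13} linearizes the smooth operations and keeps the absolute values. The result is a piecewise linear (PL) model $\lozenge_\cx^\hx F$ with a second order error. It has one reference point $\cx=\hx$ in tangent mode and two in secant mode. The generalized Newton methods of \cite{GSLRH18} move to a root of the current model.

For smooth $F$, regularity at a root is shared by all nearby linearizations. For PL models this basic fact has been missing. It was pointed out in \cite{GBRS15} that they need not be local homeomorphisms, as the Newton theory of \cite{FP03} requires. Radons, Lehmann, Streubel and Griewank \cite{RLSG18} proved local convergence when the single model at the root is open. Nearby models may then still have exponentially many roots. These authors could exclude this only under the much stronger hypothesis of \emph{stable bijectivity}. They asked whether metric regularity of $F$ suffices to make all nearby models open on one neighborhood \cite[Rem.~3.11]{RLSG18}.

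The usual perturbation theorems \cite{DR14} do not answer this question. They require the difference between function and model to have a small Lipschitz constant. That holds if a smooth function is applied after the nonsmooth one, as in \cite{Rob94}. It fails for curved kinks, whose linearizations can cross and enclose pieces that $F$ does not have.

We show that this defect belongs to the procedure and can always be removed. Theorem~\ref{thm:main} provides, on any compact set, one procedure with the following property. Near its reference points, every magnified view of every model is close to a magnified view of $F$. No regularity of $F$ is assumed, and no root is singled out. The models then inherit the regularity that $F$ has, and all their Jacobians are close to Jacobians of $F$ (Section~\ref{sec:open}). Near a metrically regular root of a square system, a suitable procedure makes them open on all of $\R^n$, with a constant number of roots counted with multiplicity. Without a change of procedure the question of \cite{RLSG18} has a negative answer (Section~\ref{sec:counter}).

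In Section~\ref{sec:stable} we ask whether stable bijectivity can be reached as well. This requires $F$ to be Lipschitz invertible. For $n\le4$ we deduce from the main theorem that nothing else is required. For $n\ge5$ every exotic diffeomorphism of $S^4$ yields a counterexample. That section adapts the smoothing along strata of Munkres \cite{Mun60} and the factorization along Lipschitz paths used in \cite{FM12}. Relations between simplexwise linear maps and diffeomorphisms of spheres were studied by Kuiper \cite{Kui65}.

Our results on procedures are existence statements. We do not bound their length.

\section{Polyhedral Sets and Piecewise Linearization}

All spaces carry the maximum norm $\|\cdot\|$, and $B(x,t)$ is the closed ball. \emph{Homogeneous} means positively homogeneous of degree one.

\subsection{Piecewise Linear Functions}

A PL map is continuous and has finitely many affine pieces. Each of its components is a maximum of minima of its own pieces \cite[Prop.~2.2.2]{Sch12}. Writing maxima and minima as $(u+v\pm|u-v|)/2$ leads to an \emph{abs-normal form} (ANF)
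\begin{equation}\label{eq:anf}
z=c+Zx+L|z|,\qquad y=b+Jx+Y|z|,
\end{equation}
with $z\in\R^s$ and $L$ strictly lower triangular. For $m=n$, a PL map is open on a connected open set if and only if it is \emph{coherently oriented} there, that is, the determinants of its pieces have one nonzero sign \cite[Prop.~2.3.7]{Sch12}.

A \emph{polyhedral set} is a finite union of closed convex polyhedra. Cones need not be convex. We use three elementary facts.
\begin{enumerate}
\item[(P1)] A closed set that is defined from linear inequalities by Boolean operations and real quantifiers is polyhedral. This is Fourier--Motzkin elimination.
\item[(P2)] Near each of its points $v$, a polyhedral set $C$ coincides with $v+C_v$, where $C_v$ is the tangent cone. If $C$ is a cone, then $C_v+\R v=C_v$.
\item[(P3)] Every nonempty polyhedral cone $\Lambda$ is the image of a homogeneous PL retraction.
\end{enumerate}
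For (P3) take a complete simplicial fan in which $\Lambda$ is a full subfan. Write $\xi=\sum\lambda_vv$ in terms of the generators of a cone containing $\xi$, put $t=\sum_{v\notin\Lambda}\lambda_v$, and map $\xi$ to $\sum_{v\in\Lambda}\max(\lambda_v-t,0)\,v$.

Multiplication by a cutoff function destroys piecewise linearity. We use instead, for $t\ge0$,
\[\clip(u,t)=\bigl(\max(-t,\min(u_i,t))\bigr)_i .\]
This vector equals $u$ if $\|u\|\le t$, has norm at most $\min(\|u\|,t)$, and is $1$-Lipschitz in each argument.

\subsection{Piecewise Linearization}

\textbf{Convention.} The smooth elementals are defined on all of $\R$ and have locally Lipschitz derivatives. On a compact set of arguments, an elemental such as $\log$ or the reciprocal is only evaluated on a compact part of its domain. We extend it from a neighborhood of that part.

A \emph{model} is a tangent or secant mode piecewise linearization. We need the following properties, cf.\ \cite{Gri13,GSLRH18} and \cite[Sec.~2]{RLSG18}.
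\begin{enumerate}
\item[(L1)] If $p$ is evaluated without absolute values, its model $\tilde p$ is affine and agrees with $p$ at $\cx$ and $\hx$. Its matrix is continuous in $(\cx,\hx)$ and equals $p'(\cx)$ for $\cx=\hx$.
\item[(L2)] If $p$ is followed by an ANF of a PL map $N$, the model of $N\circ p$ is $N\circ\tilde p$.
\item[(L3)] Locally $\|F(x)-\lozenge_\cx^\hx F(x)\|\le\gamma\|x-\cx\|\,\|x-\hx\|$, with $\gamma$ depending on the procedure.
\end{enumerate}

\begin{lemma}(Separated form)\label{lem:sep}
On any bounded set a PCS function can be written as $F=N\circ p$. Here $N:\R^d\to\R^m$ is PL, $p:\R^n\to\R^d$ is evaluated without absolute values, and the first $n$ components of $p(x)$ are $x$.
\end{lemma}
\begin{proof}
Let $z_1,\dots,z_s$ be the arguments of the absolute values in order of evaluation. For $\sigma\in\{\pm1\}^s$ replace each $|z_i|$ by $\sigma_iz_i$. This yields smooth functions $z^\sigma$ and $F^\sigma$. Put $\nu_\sigma=\sum_i(|z_i^\sigma|-\sigma_iz_i^\sigma)$. Since
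\[\bigl||z_i|-\sigma_iz_i^\sigma\bigr|\le|z_i-z_i^\sigma|+\nu_\sigma,\]
induction on $i$ gives $\|F-F^\sigma\|\le c\,\nu_\sigma$ on the bounded set, for some constant $c$. Moreover, $\nu_\sigma(x)=0$ if $\sigma$ matches the signs of $z(x)$. Hence $F_l=\min_\sigma(F_l^\sigma+c\,\nu_\sigma)$ for every component $l$. Let $p(x)$ consist of $x$ and all $z^\sigma(x)$ and $F^\sigma(x)$.
\end{proof}

From now on $N$ and $p$ have this meaning, and $V=\R^d$. Note that $p$ is injective and that $\|p'(x)w\|\ge\|w\|$.

\section{Faithful Evaluation Procedures}

The \emph{view} of a map $G$ at the point $x$ and the scale $t>0$ is
\[G_{x,t}(w)=\frac{G(x+tw)-G(x)}t,\qquad\|w\|\le1 .\]
Distances between views are measured in the supremum norm.

\begin{definition}(Faithful model)
Let $\mathcal R(a,\eps)$ be the set of maps within distance $\eps$ of some view $F_{x',t'}$ with $\|x'-a\|\le\eps$ and $0<t'\le\eps$. A map $P$ is \emph{$\eps$-faithful on $B(a,\rho)$} if $P_{x,t}\in\mathcal R(a,\eps)$ for all $x\in B(a,\rho)$ and $0<t\le2\rho$. The value $\rho=\infty$ is allowed.
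\end{definition}

The model $N\circ\tilde p$ evaluates $N$ on an affine subspace, which may enter regions that the image of $p$ avoids. We will construct
\begin{itemize}
\item a polyhedral set $C$ that contains the image of $p$ and on which $N$ shows only views close to those of $F$,
\item a PL map into $C$ that fixes the image of $p$ and hardly changes directions tangent to it.
\end{itemize}
Inserting this map between $p$ and $N$ leaves $F$ unchanged and corrects its models. We begin with the second item.

\subsection{Retraction onto Polyhedral Sets}

For a subspace $E\subset V$, a polyhedral cone $C\supset E$ and $\delta\ge0$ put
\[C[\delta]=\{\xi\in V:\ \dist(\xi+u,C)\le\delta\|u\|\text{ for all }u\in E\}\subset C .\]

\begin{lemma}(Conical retraction)\label{lem:cone}
For every $\eps>0$ there are $\delta>0$ and a homogeneous PL map $h:V\to V$ such that
\begin{enumerate}
\item $\xi+h(\xi)\in C$ for all $\xi\in V$,
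\item $\|h(\xi+u)-h(\xi)\|\le\eps\|u\|$ for all $\xi\in V$ and $u\in E$,
\item $h=0$ on $C[\delta]$.
\end{enumerate}
\end{lemma}

The first two properties imply that $\id+h$ maps into $C[\eps]$. This allows us to compose local solutions in such a way that later ones fix the output of earlier ones.

\begin{proof}
The statement does not depend on the norm. We use induction on $\dim V$, the case $V=0$ being trivial. By (P1), $\Lambda=C[0]$ is a polyhedral cone, and $\Lambda+E=\Lambda$.

\emph{Step 1: local maps.} Cover the unit vectors of $\Lambda$ by finitely many balls $B(v_i,r_i)$, $1\le i\le k$, with unit vectors $v_i\in\Lambda$. Choose them so that $C$ and $\Lambda$ coincide on $B(v_i,9r_i)$ with their tangent cones $C_i$ and $\Lambda_i$ at $v_i$. Then
\[E\subset\Lambda_i=\Lambda_i+E\subset C_i .\]
By (P2) the cone $C_i$ is invariant under $\R v_i$. Apply the induction hypothesis to the images of $C_i$ and $E$ in $V/\R v_i$, and lift the result to a complement of $\R v_i$. For every $\eps_i>0$ this gives $h_i$ and $\delta_i$ that satisfy the lemma for $C_i$. We choose them in the order $i=k,\dots,1$, with
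\begin{equation}\label{eq:order}
\eps_i\le\delta_j\quad(j>i),\qquad\eps_i\prod_{j>i}(1+\Lip h_j)\le\frac\eps{4k}.
\end{equation}
Let $\varphi_i\ge0$ be a homogeneous PL function that is positive at the unit vectors in $B(v_i,r_i)$ and zero at the unit vectors outside $B(v_i,2r_i)$. For $\theta>0$ define
\[\xi_0=\xi,\qquad\xi_i=\xi_{i-1}+\clip\bigl(h_i(\xi_{i-1}),\theta\varphi_i(\xi)\bigr),\qquad\Pi(\xi)=\xi_k .\]
The Lipschitz constants $s_i$ of $\xi\mapsto\xi_i-\xi$ along $E$ satisfy
\[s_i\le(1+\Lip h_i)s_{i-1}+\eps_i+\theta\Lip\varphi_i .\]
By \eqref{eq:order} we can fix $\theta$ such that $s_k\le\eps/2$.

\emph{Step 2: behavior near $\Lambda$.} Put $r=\min r_i$. Call $\zeta$ \emph{$\alpha$-flat} if $\dist(\zeta+u,C)\le\alpha\|u\|$ for all $u\in E$ with $\|u\|\le r$. For $\zeta\in B(v_i,3r_i)$ with $\dist(\zeta,\Lambda)\le\alpha r$ we have
\begin{equation}\label{eq:flat}
\zeta\in C_i[\alpha]\iff\zeta\text{ is $\alpha$-flat}.
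\end{equation}
Indeed, for $\|u\|\le r$ the distances of $\zeta+u$ to $C$ and $C_i$ agree. For $\|u\|\ge r$ we have $\dist(\zeta+u,C_i)\le\dist(\zeta,\Lambda_i)=\dist(\zeta,\Lambda)\le\alpha\|u\|$.

Let $\xi$ be a unit vector with $\dist(\xi,\Lambda)\le\eta$. As $h_i$ vanishes on $\Lambda_i$, induction on $i$ shows that $\xi_i-\xi=O(\eta)$, and that $h_i(\xi_{i-1})=O(\eta)$ whenever $\varphi_i(\xi)>0$. For small $\eta$, therefore, \eqref{eq:flat} applies to all points $\xi_l$, all $i$ with $\varphi_i(\xi)>0$, and all $\alpha$ among the numbers $\eps_j,\delta_j$.

Also $\max_i\varphi_i(\xi)$ is bounded away from zero. So for small $\eta$ there is an index $i$ with $\varphi_i(\xi)>0$ at which no clipping occurs. Then $\xi_i\in C_i[\eps_i]$. Hence $\xi_i$ is $\eps_i$-flat, and in particular it lies in $C$. For $j>i$, either $\varphi_j(\xi)=0$, or $\xi_i\in C_j[\delta_j]$ by \eqref{eq:order} and \eqref{eq:flat}. Thus no later step moves the point, and $\Pi(\xi)\in C$. If in addition $\xi\in C[\min_j\delta_j]$, the same argument shows that no step moves $\xi$. By homogeneity both conclusions hold on the cone
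\[W=\{\xi:\dist(\xi,\Lambda)\le\eta\|\xi\|\}.\]

\emph{Step 3: mapping into $W$.} Apply (P3) in a complement of $E$. This gives a homogeneous PL retraction $R:V\to\Lambda$ with $R(\xi+u)=R(\xi)+u$ for $u\in E$. Put
\[Q(\xi)=R(\xi)+\clip\bigl(\xi-R(\xi),\mu\|R(\xi)\|\bigr).\]
Then $Q-\id$ is $\mu$-Lipschitz along $E$. Fix $\mu>0$ so small that $Q(V)\subset W$ and that $h=\Pi\circ Q-\id$ has property 2. Property 1 follows from Step 2.

Finally, $Q$ is the identity near $\Lambda\setminus\{0\}$. As $\delta\downarrow0$, the compact sets of unit vectors in $C[\delta]$ decrease to the set of unit vectors in $\Lambda$. So for small $\delta$ the set $C[\delta]$ lies in $W$ and is fixed by $Q$ and by $\Pi$.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $A=p'(a)$, and let the polyhedral cone $C$ contain $p(x)-p(a)$ for all $x$ near $a$. Then $E=A\R^n$ lies in $C$. For every $\delta>0$ we have $p(x)-p(a)\in C[\delta]$ for all $x$ near $a$.
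\end{lemma}
\begin{proof}
The vector $Aw$ is the limit of $(p(a+tw)-p(a))/t\in C$. Choose $r$ such that $p-p(a)$ takes values in $C$ and $\|p'-A\|\le\delta$ on $B(a,2r)$. Let $x\in B(a,r)$ be such that $\zeta=p(x)-p(a)$ has norm at most $\delta r$. If $\|w\|\le r$, then $\zeta+Aw$ is within $\delta\|w\|$ of $p(x+w)-p(a)\in C$. If $\|w\|\ge r$, it is within $\delta\|w\|$ of $Aw\in C$.
\end{proof}

Next we let the base point vary. Call a PL map $h:V\to V$ \emph{$\eps$-slow at $x$} if $h\circ p$ vanishes near $x$ and
\[\|h(\xi+p'(x)w)-h(\xi)\|\le\eps\|w\|\]
for all $\xi$ near $p(x)$ and all small $w$. Such a map is $2\eps$-slow at all points near $x$.

\begin{proposition}(Global retraction)\label{prop:global}
Let $K\subset\R^n$ be a compact polyhedral set, and let the polyhedral set $C$ contain the image under $p$ of a neighborhood of $K$. For every $\eps>0$ there is a PL map $h$ such that, for every $x\in K$, the map $h$ is $\eps$-slow at $x$ and $\id+h$ sends a neighborhood of $p(x)$ into $C$.
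\end{proposition}
\begin{proof}
We use induction on $\dim K$, starting with $h=0$ for $K=\emptyset$.

For $a\in K$ let $C_a$ be the tangent cone of $C$ at $p(a)$. Apply Lemma~\ref{lem:cone} to $C_a$ and $p'(a)\R^n$ with accuracy $\eps/(4\|p'(a)\|)$. Let $\delta_a$ be the resulting number and $h_a$ the resulting map, with its origin shifted to $p(a)$. By Lemma~\ref{lem:graph}, all $x$ in an open neighborhood $U_a$ of $a$ satisfy
\begin{equation}\label{eq:Ua}
\|p'(x)-p'(a)\|\le\delta_a/2,\qquad p(x)-p(a)\in C_a[\delta_a/2].
\end{equation}
We may also assume that $h_a$ is $\eps/2$-slow at these $x$, and that $C=p(a)+C_a$ near $p(x)$.

Triangulate $K$ so that each simplex $\Delta$ of top dimension lies in some $U_{a(\Delta)}$. Let $K'$ be the union of the simplices of lower dimension. Choose $\eps'>0$ with
\[\eps'\le\delta_a/2,\qquad3\eps'(1+\Lip h_a)\le\eps/2\qquad\text{for all }a=a(\Delta),\]
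and let $h'$ solve the problem for $K'$ and $\eps'$. Put $h_0=\clip(h',\varphi)$, where the PL function $\varphi\ge0$ is positive on $p(K')$, is supported close to that set, and has $\Lip\varphi\le\eps'$. Then $h_0=h'$ near $p(K')$, and $h_0$ is $3\eps'$-slow at every point of $K$.

Fix $\Delta$, write $a=a(\Delta)$ and $A=p'(a)$, and put $g_\Delta=h_a\circ(\id+h_0)$. We claim that $g_\Delta$ vanishes near $p(x)$ for each $x\in\partial\Delta$. Let $\xi$ be near $p(x)$ and $\zeta=\xi+h'(\xi)$. There is $r>0$, independent of $\xi$, such that
\[(\id+h')(\xi+p'(x)w)\in p(a)+C_a\qquad\text{for }\|w\|\le r .\]
This point is within $(\eps'+\delta_a/2)\|w\|\le\delta_a\|Aw\|$ of $\zeta+Aw$. For $\|w\|\ge r$ we get from \eqref{eq:Ua} that
\[\dist(\zeta+Aw,\,p(a)+C_a)\le\|\zeta-p(x)\|+\tfrac12\delta_a\|Aw\|\le\delta_a\|Aw\|,\]
once $\xi$ is close enough to $p(x)$. Thus $\zeta-p(a)\in C_a[\delta_a]$, which proves the claim.

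So $g_\Delta$ vanishes on an open set $O_\Delta\supset p(\partial\Delta)$. Choose a PL function $\varphi_\Delta\ge0$ that is positive on $p(\Delta)\setminus O_\Delta$ and zero near the disjoint compact set $p(K\setminus\operatorname{relint}\Delta)$. Define
\[h=h_0+\sum_\Delta\clip(g_\Delta,\varphi_\Delta).\]
Near $p(K')$ we have $h=h'$. Now let $x\in\operatorname{relint}\Delta$. Either $g_\Delta$ vanishes near $p(x)$, or $g_\Delta(p(x))=0<\varphi_\Delta(p(x))$. In both cases $\id+h=(\id+h_a)\circ(\id+h_0)$ near $p(x)$. This map takes values in $C$, and $h$ is slow at $x$ with constant $\eps/2+3\eps'(1+\Lip h_a)\le\eps$.
\end{proof}

\subsection{The Main Theorem}

We now construct the target set. For a point $a$ write $A=p'(a)$, let $N_a=N'(p(a);\cdot)$ be the directional derivative, and put
\[\Gamma^a_{\zeta,t}(w)=\frac{N_a(\zeta+tAw)-N_a(\zeta)}t,\qquad\|w\|\le1 .\]

\begin{lemma}\label{lem:hull}
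For every $\eps>0$ there is a polyhedral cone $C$ that contains $p(x)-p(a)$ for all $x$ near $a$ and satisfies $\Gamma^a_{\zeta,t}\in\mathcal R(a,\eps)$ for all $\zeta\in C$ and $t>0$.
\end{lemma}
\begin{proof}
The views $F_{x',t'}$ with $\|x'-a\|\le\eps$ and $t'\le\eps$ are uniformly Lipschitz and vanish at $0$. So there are finitely many PL maps $G_i$, each within $\eps/4$ of such a view, such that every such view is within $\eps/4$ of some $G_i$. Let $C$ be the set of all $\zeta$ such that for every $t>0$ there is an $i$ with
\[\|N_a(\zeta+Au)-N_a(\zeta)-tG_i(u/t)\|\le\eps t/2\qquad\text{for all }\|u\|\le t .\]
This is a closed cone. Since $tG_i(u/t)$ is PL in $(u,t)$ for $t>0$, it is polyhedral by (P1). The condition on $\Gamma^a_{\zeta,t}$ holds by construction.

Let $\zeta=p(x)-p(a)$. As $p$ is $C^1$, there is $t_0\in(0,\eps]$ such that $\Gamma^a_{\zeta,t}$ is within $\eps/8$ of $F_{x,t}$ whenever $\|x-a\|\le t_0$ and $t\le t_0$. For $t\ge t_0$ it is within $2\Lip(N)\|\zeta\|/t_0$ of $\Gamma^a_{0,t}=\Gamma^a_{0,t_0}$, hence within $\eps/4$ of $F_{a,t_0}$ if $x$ is near $a$. So $\zeta\in C$.
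\end{proof}

\begin{theorem}(Faithful procedures)\label{thm:main}
Let $F:\R^n\to\R^m$ be PCS with everywhere defined elementals, let $K\subset\R^n$ be compact, and let $\eps>0$. There are $\rho>0$ and an evaluation procedure for $F$ on a neighborhood of $K$, using the same smooth elementals, with the following property. For every $a\in K$, every model with reference points in $B(a,\rho)$ is $\eps$-faithful on $B(a,\rho)$.

If $K=\{a\}$, the procedure can be chosen so that these models are $\eps$-faithful on $B(a,\infty)=\R^n$.
\end{theorem}
\begin{proof}
Write $F=N\circ p$ near $K$ and put $\eps_1=\eps/(6+6\Lip N)$.

First let $K=\{a\}$. Take $C$ from Lemma~\ref{lem:hull} for $\eps/2$, and $h$ from Lemma~\ref{lem:cone} for $E=A\R^n$ and accuracy $\eps_1/\|A\|$. With $M=N_a\circ(\id+h)$, Lemma~\ref{lem:graph} gives
\[F(x)=F(a)+M(p(x)-p(a))\qquad\text{near }a .\]
This is the new procedure. By (L1) and (L2) its models have the form
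\begin{equation}\label{eq:slice}
P(x)=F(a)+M(q+A'(x-a)),
\end{equation}
with $q=\tilde p(a)-p(a)$ and with $A'$ close to $A$ if $\rho$ is small. The map $g(x)=(\id+h)(q+A'(x-a))$ takes values in $C$, and
\[\Lip(g-A)\le\eps_1+(1+\Lip h)\|A'-A\|\le2\eps_1 .\]
Hence $P_{x,t}$ is within $\eps/2$ of $\Gamma^a_{g(x),t}\in\mathcal R(a,\eps/2)$ for all $x$ and $t$. Note that this holds for \emph{every} $q\in V$.

Now let $K$ be arbitrary. For $a\in K$ take the cone $C^a$ of Lemma~\ref{lem:hull} for $\eps/2$. Choose $r_a\in(0,\eps/4]$ such that $\|p'-p'(a)\|\le\eps_1$ on $B(a,r_a)$ and $N=F(a)+N_a(\cdot-p(a))$ on $B(p(a),2r_a)$. The polyhedral set
\[X_a=(p(a)+C^a)\cap B(p(a),r_a)\]
contains the image of a neighborhood of $a$. So a finite union $C$ of such sets contains the image of a neighborhood of $K$. Apply Proposition~\ref{prop:global} with accuracy $\eps_1$ to a compact polyhedral set between $K$ and that neighborhood. The new procedure is
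\[F=N\circ(\id+h)\circ p .\]
Fix $b\in K$. Let $\rho_b\le\eps/4$ be small, let the reference points lie in $B(b,2\rho_b)$, and put $g=(\id+h)\circ\tilde p$. On $B(b,4\rho_b)$ the map $g$ takes values in $C$ close to $p(b)$, and $\Lip(g-p'(b))\le2\eps_1$ as before. The finitely many sets $X_a$ are closed. So each value $g(x)$ lies in some $X_{a'}$ that also contains $p(b)$. Then $\|b-a'\|\le r_{a'}$ and $\Lip(g-p'(a'))\le3\eps_1$, and $g$ takes values in $B(p(a'),2r_{a'})$.

For $x\in B(b,2\rho_b)$ and $t\le2\rho_b$, the view $P_{x,t}$ of $P=N\circ g$ is therefore within $\eps/2$ of $\Gamma^{a'}_{g(x)-p(a'),t}\in\mathcal R(a',\eps/2)$. Hence it belongs to $\mathcal R(a,\eps)$ for all $a\in B(b,\rho_b)$. Cover $K$ by finitely many balls $B(b,\rho_b)$ and let $\rho$ be the least of their radii.
\end{proof}

\subsection{Open Models and Convergence}\label{sec:open}

Call $G$ \emph{$\kappa$-regular} on $\Omega$ if $G(B(x,t))\supset B(G(x),t/\kappa)$ for all balls $B(x,t)\subset\Omega$. Metric regularity at a point is equivalent to $\kappa$-regularity on a neighborhood for some $\kappa$, cf.\ \cite[Sec.~3E]{DR14}. Call $G$ \emph{$\kappa$-injective} on $\Omega$ if $\|x-x'\|\le\kappa\|G(x)-G(x')\|$ there. For $m=n$ this is Lipschitz invertibility.

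\begin{corollary}(Inheritance)\label{cor:inherit}
Let $\kappa'>\kappa$ and $\eta>0$. If $\eps$ in Theorem~\ref{thm:main} is small enough, its models have the following properties on $B(a,\rho)$, and on $\R^n$ in the case $K=\{a\}$.
\begin{enumerate}
\item If $F$ is $\kappa$-regular near every point of $K$, they are $\kappa'$-regular.
\item If $F$ is $\kappa$-injective near every point of $K$, they are $\kappa'$-injective.
\item Each of their Jacobians is within $\eta$ of a Jacobian of $F$ at a point of $B(a,\eta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For small $\eps$ the hypothesis on $F$ holds on all balls $B(a,2\eps)$ with $a\in K$, and $1/\kappa-\eps\ge1/\kappa'$.

1. Given $x$ and a value $y$, put $t=\kappa\|y-P(x)\|$. The image of a view of $F$ contains $B(0,1/\kappa)$. So there is $x_+\in B(x,t)$ with $\|y-P(x_+)\|\le\eps t=\kappa\eps\|y-P(x)\|$. Iteration yields a preimage of $y$ within distance $\kappa(1-\kappa\eps)^{-1}\|y-P(x)\|\le\kappa'\|y-P(x)\|$ of $x$.

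2. For $t=\|x'-x\|$ and $w=(x'-x)/t$ we have $\|P_{x,t}(w)\|\ge1/\kappa-\eps$.

3. A Jacobian $G$ of $P$ is a view of $P$, so it is within $\eps$ of some $F_{x',t'}$. One of the $2^s$ functions $F^\sigma$ of Lemma~\ref{lem:sep} agrees with $F$ on a subset of $B(x',t')$ of relative measure at least $2^{-s}$. At almost every point $y$ of this subset $F'(y)=(F^\sigma)'(y)$. On the rescaled subset the linear map $G-F'(y)$ varies by $O(\eps)$. A subset of the unit ball of that measure does not fit into a thin slab, so $\|G-F'(y)\|=O(\eps)$. The constants depend only on $K$ and the original procedure.
\end{proof}

\begin{remark}\label{rem:converse}
The hypotheses in 1 and 2 are necessary. By (L3), $F_{x,t}$ is within $\gamma t$ of the corresponding view of the tangent model at $x$. So the proof also works with the roles of $F$ and the models exchanged. If, for any procedure, the tangent models near $a$ are uniformly regular or uniformly injective on a common ball, then $F$ has the same property near $a$.
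\end{remark}

We can now answer the question of \cite{RLSG18}. The multiplicity of a root is the modulus of its local Brouwer degree.

\begin{theorem}(Open models)\label{thm:open}
Let the PCS function $F:\R^n\to\R^n$ be metrically regular at a root $x^*$. There is an evaluation procedure for $F$ near $x^*$ such that every model with reference points near $x^*$ is open on $\R^n$. Counted with multiplicity, it has exactly $|\deg F'(x^*;\cdot)|$ roots. For a fixed constant $c$, each of them satisfies
\[\|x-x^*\|\le c\,\|\cx-x^*\|\,\|\hx-x^*\| .\]
If $F$ is Lipschitz invertible near $x^*$, these models can be taken to be homeomorphisms of $\R^n$.
\end{theorem}
\begin{proof}
Openness and the last statement follow from Corollary~\ref{cor:inherit}. The model $P_*=F'(x^*;\cdot-x^*)$ at $x^*$ is coherently oriented, so $\|P_*(x)\|\ge2c_1\|x-x^*\|$ for some $c_1>0$. By \eqref{eq:slice} and by (L3) for $p$, nearby models satisfy
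\[\|P(x)-P_*(x)\|\le c_1\|x-x^*\|+c_2\|\cx-x^*\|\,\|\hx-x^*\|\qquad\text{on }\R^n .\]
This bounds the roots and shows that $P$ and $P_*$ have the same degree. As $P$ is coherently oriented, its roots are isolated and their local degrees have one nonzero sign.
\end{proof}

Thus any root of the model may serve as the next iterate, and there is no need to find the nearest one. The version for compact sets gives convergence from distant points, also for $m<n$. The damping is in the spirit of Ralph's path search \cite{Ral94}.

\begin{theorem}(Damped Newton method)
Let the PCS function $F:\R^n\to\R^m$ be $\kappa$-regular near every point of a compact set $K$. Take $\kappa'>\kappa$ and the procedure of Corollary~\ref{cor:inherit}. There is $\omega>0$ with the following property. Suppose that $K$ contains all $x\in B(x_0,2\kappa'\|F(x_0)\|)$ with $\|F(x)\|\le\|F(x_0)\|$. Put $R_k=\|F(x_k)\|$ and $t_k=\min(1,\omega/R_k)$. Then the conditions
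\[\lozenge_{x_k}^{x_k}F(x_{k+1})=(1-t_k)F(x_k),\qquad\|x_{k+1}-x_k\|\le\kappa't_kR_k\]
can always be met. Every such sequence converges to a root, and the residuals converge quadratically. If $F$ is also $\kappa$-injective near every point of $K$, the sequence is unique.
\end{theorem}
\begin{proof}
Choose $\omega$ such that $\kappa'\omega\le\rho$, such that (L3) holds on all balls of radius $\kappa'\omega$ about points of $K$, and such that $\gamma\kappa'^2\omega\le1/2$. For $x_k\in K$, Corollary~\ref{cor:inherit} gives the existence of the step and, under injectivity, its uniqueness. By (L3),
\[R_{k+1}\le(1-t_k)R_k+\gamma\kappa'^2t_k^2R_k^2\le R_k-\tfrac12t_kR_k .\]
Hence $\|x_{k+1}-x_k\|\le2\kappa'(R_k-R_{k+1})$, so the iterates stay in $K$ and converge. For $k\ge2R_0/\omega$ we have $t_k=1$ and $R_{k+1}\le\min(R_k/2,\gamma\kappa'^2R_k^2)$.
\end{proof}

\subsection{Counterexample}\label{sec:counter}

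The change of procedure cannot be omitted. In the family $x+|x+\zeta|-|x-\zeta|$ from \cite[Sec.~4]{GBRS15} substitute $\zeta=x^2$. For $|x|\le1$ this gives
\[F(x)=x+|x+x^2|-|x-x^2|=x+2x|x|,\]
which is a $C^1$ diffeomorphism near its root $0$. The tangent model at $a$, with $0<|a|<1/4$, replaces $x^2$ by $2ax-a^2$. It has slope $-1$ near $0$, positive slope near $a$, and the three roots
\[0,\qquad\frac{2a^2}{1+4a},\qquad-\frac{2a^2}{1-4a}.\]
So there is no neighborhood of $0$ on which all nearby models are open.

Now replace $x^2$ by $\clip(x^2,\mu|x|)$ with $0<\mu<1/2$, as in Step 3 of Lemma~\ref{lem:cone}. This does not change $F$ on $[-\mu,\mu]$. All slopes of the new tangent model belong to $\{1\pm4a,1\pm2\mu\}$, so it is bijective.

\section{Stable Bijectivity}\label{sec:stable}

The procedures above are robust against perturbations of their smooth part $p$. In \cite[Sec.~4]{RLSG18} the entries of the ANF are perturbed freely. We now study when this stronger robustness can be achieved. Throughout, $m=n$.

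\subsection{Regular Abs-Normal Forms}

Let $D$ be a diagonal matrix with entries in $[-1,1]$. Replacing $|z|$ by $Dz$ in \eqref{eq:anf} gives the Jacobian $J_D=J+YD(I-LD)^{-1}Z$. Its determinant
\[\det J_D=\det\begin{bmatrix}I-LD&-Z\\YD&J\end{bmatrix}\]
is affine in each entry of $D$. Call the ANF \emph{regular} if all $J_D$ are invertible. Equivalently, $J$ is invertible and the absolute value equation $z-(L-ZJ^{-1}Y)|z|=\hat c$ is uniquely solvable for all $\hat c$. The latter equation is then a complementarity problem with a P-matrix \cite{Rum97,GBRS15}.

Any two points satisfy $y(x)-y(x')=J_D(x-x')$ for some $D$. So a regular ANF and all its small perturbations are bijective, with uniformly Lipschitz inverses.

To \emph{localize} an ANF at $x$, replace $|z_i|$ by $\pm z_i$ for all $i$ with $z_i(x)\ne0$ and eliminate these variables. The remaining variables are called \emph{active}. This gives a homogeneous ANF of the directional derivative at $x$. Its matrices $J_D$ are among the original ones.

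The next statement holds for every $s$ and $L$. Versions for $L=0$ and for $s\le n$ are \cite[Cor.~4.5]{GBRS15} and \cite[Thm.~4.3]{RLSG18}.

\begin{proposition}(Stable openness)\label{prop:stable}
If an ANF remains open on a fixed ball about $x$ under all small perturbations of $c$, then its localization at $x$ is regular.
\end{proposition}
\begin{proof}
Let $\Sigma$ be a diagonal sign matrix with $\Sigma z(x)=|z(x)|$. Choose $z'$ near $z(x)$ with $\Sigma z'>0$ and put $c'=z'-Zx-L|z'|$. The perturbed map has the Jacobian $J_\Sigma$ at $x$. On a small ball about $x$ it has the same nonzero degree as the original map, hence the same orientation. So all these $\det J_\Sigma$ have one nonzero sign. By multi-affinity the same holds on the cube that the matrices $\Sigma$ span.
\end{proof}

In particular, if $|\deg F'(x^*;\cdot)|>1$ in Theorem~\ref{thm:open}, then no procedure for $F$ is stable in this sense.

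\subsection{At Most Four Variables}

From now on $|\cdot|$ also denotes the Euclidean norm, \emph{smooth} means $C^\infty$, and paths of smooth maps are smooth in their parameter. We use the following theorems of Smale \cite{Sma59}, Cerf \cite{Cer68} and Hatcher \cite{Hat83}.
\begin{enumerate}
\item[(T1)] For $k\le4$ the inclusion $O(k)\subset\operatorname{Diff}(S^{k-1})$ is a homotopy equivalence.
\item[(T2)] For $k\le3$ the group of diffeomorphisms of $\R^k$ supported in a given round ball is contractible.
\end{enumerate}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$, with $|r\chi'(r)|\le\eta$. Such a function exists for every $\eta>0$.

\begin{lemma}\label{lem:fiber}
Let $k\le3$, or let $k=4$ and $l=0$. Call $\psi:\R^k\times\R^l\to\R^k$, $(u,y)\mapsto\psi(u,y)$, \emph{admissible} if it is homogeneous and, off the origin, smooth with invertible $\partial_u\psi$. If $\psi$ is admissible and $\psi(\cdot,0)$ is injective, then a path of admissible maps joins $\psi$ to a linear map.
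\end{lemma}
\begin{proof}
For $l=0$, deform the radial factor of $\psi$ to $1$ and use (T1). In general, first shrink $y$ to $0$ and then deform $\psi(\cdot,0)$. This gives a path $\psi_s$ from $\psi$ to a linear map $Gu$, smooth with invertible $\partial_u\psi_s$ where $u\neq0$.

Substitute $s=t\chi(|y|/|u|)$ for $0\le t\le1$. Where $s\ne0$ we have $\partial_s\psi_s=O(|u|)$ and $\partial_us=O(\eta/|u|)$. So these maps are admissible for small $\eta$. The last one, $\tilde\psi$, equals $Gu$ wherever $|y|/|u|$ is small. The maps $G^{-1}\tilde\psi(\cdot,y)$ with $|y|=1$ are thus diffeomorphisms supported in one ball. Contract this family by (T2) and extend the contraction homogeneously.
\end{proof}

Let $\mathcal A$ be the closure of the homogeneous PL maps in the norm $\Lip$.

\begin{lemma}\label{lem:approx}
A homogeneous Lipschitz map $G$ belongs to $\mathcal A$ if, near each $\xi\ne0$, either it is smooth on the cells of a polyhedral subdivision or $G(\xi+\cdot)-G(\xi)$ is homogeneous.
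\end{lemma}
\begin{proof}
We show by induction on $\dim X$ that on each compact polyhedral set $X\not\ni0$ the map $G$ is a limit of PL maps, uniformly and in Lipschitz constant. For cellwise smooth maps this is Whitehead's secant approximation \cite{Whi40}. Products of PL functions are cellwise smooth, so a PL partition of unity makes the claim local. Near a point of the second kind, $X$ is a cone over a link of lower dimension. Approximate on the link and extend conically. Finally, take for $X$ the boundary of the unit cube.
\end{proof}

\begin{theorem}(Stable procedures)\label{thm:four}
Let $n\le4$ and let $F:\R^n\to\R^n$ be PCS. Then $F$ is Lipschitz invertible near $x^*$ if and only if it has an evaluation procedure near $x^*$ whose tangent model at $x^*$ has a regular ANF. In that case all models with reference points near $x^*$ have regular ANFs.
\end{theorem}
\begin{proof}
The matrices of the ANF depend continuously on the reference points. This proves the last statement and, by Remark~\ref{rem:converse}, the ``if'' part. For the converse let $x^*=0$ and $F(0)=0$.

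Call a homogeneous Lipschitz map $M(x,q)\in\R^n$ a \emph{family} if, for some $\kappa$, all maps $M(\cdot,q)$ are $\kappa$-injective on $\R^n$. These maps are then bijective. The offset $q$ in \eqref{eq:slice} was arbitrary. So the proof of Corollary~\ref{cor:inherit} gives a PL family $M$ with
\[F(x)=M(x,r(x))\quad\text{near }0,\qquad r(x)=p(x)-p(0)-p'(0)x .\]

\emph{Step 1: paths of families.} Call a PL family \emph{stable} if it has an ANF in $(x,q)$ for which the $x$-blocks of all $J_D$ are invertible. Let $M_0$ be stable with constant $\kappa$, and let $M_1$ be PL with $\Lip(M_1-M_0)\le1/(2\kappa)$. Then
\[M_1(x,q)=y+g(y,q),\qquad y=M_0(x,q),\]
where $g$ is PL and $\frac12$-Lipschitz in $y$. Evaluate $g$ in max-min form. Replacing $|u-v|$ by $d(u-v)$ with $|d|\le1$ turns a maximum or minimum into a convex combination. So the $x$-block of $J_D$ is multiplied by some $I+G$ with $\|G\|\le1/2$, and $M_1$ is stable.

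Now consider a continuous path of families in $\mathcal A$. Approximating it by a finite chain of PL families shows that \emph{a PL family which is joined to a linear one by such a path is stable.}

A continuous path in $\mathcal A$ that starts at a family consists of families as soon as the inverses of its $x$-derivatives are bounded almost everywhere by one constant $\kappa$. Indeed, being a family is an open condition. Each family on the path is then $\kappa$-injective in $x$, which is a closed condition.

\emph{Step 2: smoothing near $E\setminus\{0\}$, where $E=\{q=0\}$.} Take a complete simplicial fan on whose cones $M$ is linear. For a nonzero cone $\sigma$ with generators $v_i$ and span $T$, choose a complement $T^c$ with $E=(E\cap T)\oplus(E\cap T^c)$. Write points as $\sum a_iv_i+w$ with $w\in T^c$, and define the tube
\[T_\delta(\sigma)=\{|w|<\delta\min\nolimits_ia_i\}.\]
For small $\delta$, the generators of $\sigma$ carry strictly the largest barycentric coordinates on this tube. So the tube meets only cones that contain $\sigma$, and two tubes meet only if one cone is a face of the other.

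We treat the cones that meet $E\setminus\{0\}$ in order of decreasing dimension. The untreated cones always form a subfan. We deform $M$ and maintain two properties, which hold at the start.
\begin{itemize}
\item $M$ is smooth outside the untreated cones.
\item On some tube about each untreated nonzero cone, $M=Aa+g(w)$ with $A$ linear and $g$ homogeneous.
\end{itemize}
When it is the turn of $\sigma$, its map $g$ is smooth off $0$. Write $w=(u,y)$ with $u\in E\cap T^c$. This space has dimension at most $n-1\le3$. Since $M$ is a family, $g$ modulo $A(E\cap T)$ satisfies the hypotheses of Lemma~\ref{lem:fiber}. Contract the remaining component of $g$ linearly. We obtain a path $g_s$ from $g$ to a linear map such that $Aa+g_s(w)$ has an invertible $x$-derivative for $w\ne0$.

Define $e=e(a)$ for positive $a_i$ by $\sum_i\beta(a_i/e)=1$. Here $\beta$ is smooth, $\beta(1)=1$, $\beta'<0$ on $(0,2)$, and $\beta=0$ on $[2,\infty)$. The function $e$ is smooth, homogeneous and nondecreasing, and $e\le\min a_i$. By Euler's identity its gradient is bounded. It does not depend on coordinates that exceed $2\min a_i$. On $T_\delta(\sigma)$ put
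\[M_t=Aa+g_s(w),\qquad s=t\,\chi\Bigl(\frac{|w|}{\delta e(a)}\Bigr),\]
and put $M_t=M$ elsewhere. We have $\partial_sg_s=O(|w|)$ and $\nabla s=O(\eta/|w|)$. So the derivative of $M_t$ differs from $(A,g_s')$ by $O(\eta)$, and it is uniformly continuous in $t$. The map $M_1$ is smooth on the tube.

Let $\tau$ be a proper nonzero face of $\sigma$. On a thin tube about $\tau$, the coordinates $a_i$ of $\tau$ exceed twice the moduli of the other $a_i$. There $M_t-M$ is a homogeneous function of $w$ and of those other $a_i$ alone. So the second property persists at $\tau$. No other untreated cone is affected. By Lemma~\ref{lem:approx} and Step 1, $M_t$ is a path of families in $\mathcal A$ for small $\eta$.

In the end, $M$ is joined to a family $\tilde M$ that is smooth near $E\setminus\{0\}$.

\emph{Step 3: conclusion.} Put $q_\mu=\clip(q,\mu\|x\|)$ for a small $\mu>0$. Substituting $q_\mu$ for $q$ in the path of Step 2 joins $M(x,q_\mu)$ to $\tilde M(x,q_\mu)$ through families. The path $\tilde M(x,tq_\mu)$ leads on to $\tilde M(x,0)$. It is continuous because $\tilde M$ is smooth for $\|q\|\le\mu\|x\|$, $x\neq0$, and it lies in $\mathcal A$ by Lemma~\ref{lem:approx}. Lemma~\ref{lem:fiber} with $k=n$ and $l=0$ joins $\tilde M(x,0)$ to a linear map.

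Hence $M(x,q_\mu)$ is stable. Feed $q=r(x)$ into its ANF. This evaluates $F$ near $0$. The tangent model of $r$ at $0$ is zero, so the resulting ANF is regular.
\end{proof}

\subsection{Five and More Variables}

An orientation preserving diffeomorphism of $S^4$ is called \emph{exotic} if it is not smoothly isotopic to the identity. The existence of such maps was announced in \cite{GGH25} and is the subject of the recent preprint \cite{KPT26}. We keep it as an explicit hypothesis.

In this subsection all norms are Euclidean. Let $\mathcal S(k,l)$ be the space of homogeneous maps $\R^k\to\R^l$ that are smooth submersions off $0$. For $k\ge3$, the space $\mathcal S(k,k)$ deformation retracts onto $\operatorname{Diff}(S^{k-1})$. Every path $f_t$ in $\mathcal S(k,l)$ satisfies $f_t\circ\Psi_t=f_0$ for a path $\Psi_t$ in $\mathcal S(k,k)$ with $\Psi_0=\id$. For $\Psi_t$ take the flow of the homogeneous vector field $-(f_t')^+\partial_tf_t$, where $^+$ denotes the pseudoinverse.

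\begin{lemma}\label{lem:sub}
\begin{enumerate}
\item Let $\Phi\in\mathcal S(5,5)$ and let $\pi:\R^5\to\R^2$ be a linear surjection. If $\pi\Phi$ is joined in $\mathcal S(5,2)$ to a linear map, then $\Phi$ is joined in $\mathcal S(5,5)$ to a linear map.
\item Every path in $\mathcal S(4,1)$ with linear endpoints can be deformed, with fixed endpoints, into a path of linear functions.
\end{enumerate}
\end{lemma}
\begin{proof}
1. We may let the path end at $\pi$, so that $\pi\Psi_1=\pi\Phi$. Then $\Phi\Psi_1^{-1}$ preserves $\pi$, whose fibers have dimension three. Apply Lemma~\ref{lem:fiber}.

2. The nonzero linear functions form a connected and simply connected space. So it suffices to deform a loop $f_t=\ell\Psi_t^{-1}$ at a linear function $\ell$ into that space. The map $\Psi_1^{-1}$ preserves $\ell$. By Lemma~\ref{lem:fiber} the path $\Psi_t^{-1}$ can be prolonged, through maps preserving $\ell$, to a linear map. By (T1) the prolonged path deforms with fixed endpoints into $GL(4)$. Compose this deformation with $\ell$.
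\end{proof}

\begin{theorem}(Unstable bijectivity)\label{thm:five}
Assume that $S^4$ has an exotic diffeomorphism. Then for each $n\ge5$ there is a homogeneous PL homeomorphism of $\R^n$ with the following property. For no evaluation procedure does the tangent model at $0$ remain open on a fixed ball about $0$ under all small perturbations of $c$.
\end{theorem}
\begin{proof}
Let $\Phi\in\mathcal S(5,5)$ be the homogeneous extension of an exotic diffeomorphism. Choose $\mu>0$ with $5\mu\Lip(\Phi^{-1})<1$. By Lemma~\ref{lem:approx} there is a homogeneous PL map $F$ with $\Lip(F-\Phi)\le\mu$. It is a homeomorphism. We claim that $F\times\id_{\R^{n-5}}$ has the stated property.

Otherwise it has a regular ANF, by Proposition~\ref{prop:stable}. Localize this ANF at a generic point of $T=0\times\R^{n-5}$. The active variables vanish along $T$, so $ZT=0$ and every $J_D$ is the identity on $T$. Deleting the last $n-5$ inputs and outputs leaves a regular homogeneous ANF of $F$. We will use it to join $\pi\Phi$ to a linear map, which contradicts Lemma~\ref{lem:sub}.1.

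Take a complete simplicial fan such that each $z_i$ is linear, and of constant sign or zero, on the relative interior of each cone. Choose a generic orthogonal projection $\pi$ onto a plane, so that $\pi F$ is injective on all cones of dimension at most two. For the unit generator $v$ of a ray write $x=av+w$ with $w\perp v$, and let $T_\delta(v)=\{|w|<\delta a\}$.

Let $\mathcal T$ consist of the homogeneous maps $\R^5\to\R^2$ that are smooth submersions off the rays and have the form
\begin{equation}\label{eq:tube}
f(av+w)=a\,\pi F(v)+g_v(w),\qquad g_v\text{ homogeneous},
\end{equation}
on a tube about each ray. Along a path in $\mathcal T$ the tubes are fixed. On a tube the submersion condition says that $g_v$ modulo $\pi F(v)$ lies in $\mathcal S(4,1)$. Call $f$ \emph{straight} if all $g_v$ are linear. Straight maps belong to $\mathcal S(5,2)$.

\emph{Step 1: straight maps that are joined in $\mathcal T$ are joined in $\mathcal S(5,2)$.} By Lemma~\ref{lem:sub}.2, each path $g_{v,t}$ has a deformation $g_{v,t,s}$, with fixed endpoints, into linear maps. Its component along $\pi F(v)$ is unconstrained and is deformed linearly. Substitute $s=\chi(|w|/(\delta a))$. As before, this changes derivatives only by $O(\eta)$. We obtain a path of straight maps with the same endpoints.

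\emph{Step 2: smoothing the ANF.} Let $\abs_\eps(z)$ be homogeneous in $(z,\eps)$, smooth for $\eps>0$, $1$-Lipschitz in $z$, and equal to $|z|$ for $|z|\ge\eps$. For $\lambda\in[0,1]^s$ let $H(x,\eps,\lambda)$ be the result of replacing each $|z_i|$ by $\lambda_i\abs_\eps(z_i)$. Then $\partial_xH$ is some $J_D$, and $\partial_\eps H$ is bounded.

Fix a small $\delta>0$. On $T_\delta(v)$, for $\eps\le\delta a$, the variables that are inactive at $v$ keep their signs and satisfy $|z_i|>\eps$, as long as their weights $\lambda_i$ equal $1$. There $H$ is the sum of $aF(v)$ and the smoothed localization at $v$, evaluated at $w$.

Let $e(x)$ be homogeneous, smooth and positive off the rays, and equal to $|w|$ on each $T_\delta(v)$. Put $\lambda_i^t(x)=1-t\chi(|w|/(\delta a))$ if $x\in T_\delta(v)$ and $z_i$ is active at $v$. Put $\lambda_i^t(x)=1$ otherwise. For small $\alpha>0$ define
\[f_t(x)=\pi H(x,\alpha e(x),\lambda^t(x)).\]
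For active $i$ we have $\partial_{\lambda_i}H=O(|w|)$, so $f_t'=\pi J_D+O(\alpha+\eta)$. Thus $f_t$ is a path in $\mathcal T$, with respect to the inner tubes on which $\chi=1$. The map $f_1$ is straight.

Now round off $e$ inside the inner tubes. This gives a homogeneous function $\tilde e$ that is smooth and positive off $0$, with a comparable gradient bound. Using $\tilde e$ does not change $f_1$, and it turns $f_t$ into a path in $\mathcal S(5,2)$. The initial map of this path is joined to $\pi J$ by the maps $\pi H(x,\alpha\tilde e(x),(t,\dots,t))$. Hence $f_1$ is joined in $\mathcal S(5,2)$ to a linear map.

\emph{Step 3: comparison with a mollifier.} Let $\bar H(x,\eps)=\int F(x-\eps y)k(y)\,dy$, where $k$ is a smooth probability density supported in the unit ball. Let $G(x,\eps)$ be any convex combination of $\pi H(x,\eps,\mathbf 1)$ and $\pi\bar H(x,\eps)$.

Let $x_0$ lie in the relative interior of a cone $\sigma$. The variables that are active at $x_0$ vanish along $\sigma$. So for $(x,\eps)$ near $(x_0,0)$ and small $u\in\operatorname{span}\sigma$, both smoothings, and hence $G$, satisfy
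\[G(x+u,\eps)-G(x,\eps)=\pi F'(x_0;u).\]
If $\dim\sigma\ge2$, the right side is a linear map of rank two. By compactness, $G(x,\alpha e(x))$ is a submersion outside the tubes $T_{\delta/2}(v)$ for all small $\alpha$. On $T_\delta(v)$ it has the form \eqref{eq:tube}, so its derivative depends only on $w/|w|$. Hence it belongs to $\mathcal T$. This joins $f_0$ in $\mathcal T$ to $\bar f(x)=\pi\bar H(x,\alpha e(x))$.

For small $\alpha$ we have $\|\bar f'-\pi\Phi'\|\le2\mu$. Let $\ell_v$ be the restriction of $\pi\Phi'(v)$ to $v^\perp$. The maps $g_v$ of $\bar f$ then satisfy $\Lip(g_v-\ell_v)\le2\mu$. Add $t\chi(|w|/(\delta a))(\ell_v-g_v)(w)$ to $\bar f$ on each tube. For small $\eta$ the derivative stays within $5\mu$ of $\pi\Phi'$, and so it remains surjective. We obtain a path in $\mathcal T$ to a straight map $f_2$. The segment from $f_2$ to $\pi\Phi$ lies in $\mathcal S(5,2)$.

The straight maps $f_1$ and $f_2$ are joined in $\mathcal T$, hence in $\mathcal S(5,2)$ by Step 1. So $\pi\Phi$ is joined to a linear map, which is the desired contradiction.
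\end{proof}

\section{Conclusion and Final Remarks}

We have compared two kinds of robustness of piecewise linearization. Robustness against moving the reference points can be achieved in every dimension. For a suitable procedure the models are as regular as the function, and this includes open maps that are not injective. Robustness against perturbing all entries of the ANF requires Lipschitz invertibility. Up to dimension four this is sufficient. From dimension five on it is not, if $S^4$ has exotic diffeomorphisms.

The proof of Theorem~\ref{thm:main} uses only that $\tilde p-p$ is small and has a small Lipschitz constant. It therefore applies equally if $p'$ is replaced by a sufficiently accurate difference quotient, or $p$ by a higher order Taylor polynomial.

The main remaining question is quantitative. Lemma~\ref{lem:sep} alone may lengthen a procedure exponentially, and Lemma~\ref{lem:cone} adds to this. In Section~\ref{sec:counter}, however, a single clipping operation was enough. It would be useful to know which classes of procedures admit a repair of polynomial length.

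\end{document}
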